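# Short Proofs for Black-Box $f$-DP Estimation and Auditing

Claude

*Autonomous unpublished manuscript*

## Abstract

Askin, Dette, Dunsche, Kutta, Lu, Wei and Zikas estimate the trade-off curve of a black-box mechanism with a perturbed likelihood ratio test, and they show that the estimate is uniformly consistent. We derive this theorem from one pointwise inequality and a total variation bound. The proof is about half a page long and gives an explicit error bound in every dimension. It needs no continuity of the densities, no condition on the level sets of their ratio, and no lower bound on the perturbation. We also give a short proof of their auditing theorem, which shows that its strict convexity assumption can be dropped.

## 1 Introduction

Differential privacy (DP) [7] limits what the output of a mechanism $M$ can reveal about a single record. Its refinement $f$-DP [6] expresses this limit as a curve, which lists the smallest errors attainable by a test between two neighboring databases. When $M$ is available only as a black box, the curve must be learned from samples.

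Askin et al. [2] introduced two procedures for this setting and proved a theorem about each.

- **Estimation** [2, Theorem 4.2]. A curve $\hat T_h$, computed from density estimates and a randomly perturbed threshold, converges uniformly to the true curve $T$.
- **Auditing** [2, Theorem 5.2; Theorem 5.3 in an earlier version]. An auditor built from $\hat T_h$ and a nearest-neighbor classifier rarely rejects a true privacy claim. If $T$ is strictly convex, it eventually rejects any false claim.

The proof of the first theorem tracks the estimated rejection regions. It uses Skorohod's representation theorem, a reduction to pointwise convergence, a truncation, and a separate analysis of the sets on which the likelihood ratio is constant. The second proof builds on the first.

### Contributions

We prove both theorems without using any result of [2].

1. For the estimator, the four steps above are replaced by a single inequality (Lemma 4.1). The resulting Theorem 4.2 has fewer hypotheses. It also determines what happens if the likelihood ratio is infinite with positive probability, a case that [2] does not discuss and in which uniform convergence can fail.
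2. For the auditor, a short convexity argument (Lemma 5.2) replaces the identification of the classifier's limiting errors. The resulting Theorem 5.3 also covers curves with linear pieces, such as that of the Laplace mechanism.

**Paper Organization.** Sec. 2 fixes notation and Sec. 3 explains the ideas. The results on estimation and auditing are stated in Secs. 4 and 5, followed by two examples in Sec. 6. Sec. 7 credits earlier work and Sec. 8 concludes. Complete proofs are in the Appendix.

## 2 Preliminaries

We write $z^+=\max\{z,0\}$ and $\operatorname{clip}(z)=\min\{z^+,1\}$. The symbol $o_P(1)$ denotes a term that tends to $0$ in probability.

### 2.1 Hypothesis testing

Let $P,Q$ be distributions on $\mathbb R^d$ with densities $p,q$. A *test* is a measurable function $g:\mathbb R^d\to[0,1]$, where $g(x)$ is the probability of rejecting $P$ on seeing $x$. Its type-I and type-II errors are

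$$\alpha(g)=\int gp,\qquad \beta(g)=1-\int gq .$$

### 2.2 $f$-Differential Privacy

The *trade-off curve* of $(P,Q)$ is

$$T(t)=\inf\{\beta(g):\alpha(g)\le t\},\qquad t\ge0 .$$

A mechanism $M$ is $f$-DP if $T\ge f$ whenever $P,Q$ are the laws of $M(D),M(D')$ for neighboring databases $D,D'$. As in [2], we fix one such pair.

We recall the standard properties of $T$ [6], with their reasons. The curve is non-increasing and vanishes for $t\ge1$. Mixing tests shows that it is convex, hence continuous on $(0,\infty)$.

It is also continuous at $0$. For every $K>0$ we have $\beta(g)\ge Q(q\le Kp)-K\alpha(g)$, so $T(0+)\ge Q(p>0)$. The level-$0$ test $\mathbf 1\{p=0\}$ attains this value. Thus $T$ is uniformly continuous and

$$T(0)=Q(p>0).$$

In particular, $T(0)=1$ exactly when $q/p$ is finite $Q$-almost surely.

### 2.3 Density estimation

Let $\hat p,\hat q$ be probability densities computed from samples of size $n$, for example kernel density estimates. Write $\hat\alpha(g),\hat\beta(g)$ for the errors of $g$ under $\hat p,\hat q$, and put

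$$\delta=\max\Big\{\int(p-\hat p)^+,\ \int(q-\hat q)^+\Big\}.$$

The positive and negative parts of $p-\hat p$ have equal integrals, and so do those of $q-\hat q$. Hence every test satisfies

$$|\hat\alpha(g)-\alpha(g)|\le\delta,\qquad |\hat\beta(g)-\beta(g)|\le\delta. \tag{1}$$

### 2.4 Classifiers

A *classifier* is a test with values in $\{0,1\}$. The $k$-nearest-neighbor ($k$-NN) classifier returns the majority label among the $k$ closest training points. Ties in distance are broken by index.

For the auditor we use Hoeffding's inequality [9]: the mean of $m$ independent $[0,1]$-valued variables exceeds its expectation by at least $s>0$ with probability at most $e^{-2ms^2}$. The same bound holds for the lower tail.

## 3 Overview of Techniques

A perturbed likelihood ratio test can differ from the optimal test on a set of large probability. On that set, however, the ratio is within $h/2$ of the threshold. In the usual proof of the Neyman–Pearson lemma, each disagreement is weighted by exactly this distance. The perturbation therefore costs at most $h/2$ in type-II error, whatever the level sets look like. We apply this observation to $\hat p,\hat q$ and pass to $p,q$ by (1). The proof of the estimation theorem never compares $\hat q/\hat p$ with $q/p$.

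For the auditor, we use that the amount by which a test violates the privacy claim is a convex function of the test. The first stage finds a test that nearly maximizes this function. Up to a small error, that test is a mixture in which the $k$-NN classifier has weight $1/3$. By convexity, the classifier is then a near-maximizer too.

## 4 Goal 1: $f$-DP Estimation

### 4.1 The estimated curve

**The perturbed test.** Put $\hat r=\hat q/\hat p$, with $\hat r=\infty$ where $\hat p=0$. Let $h>0$ and let $U$ be uniform on $[-1/2,1/2]$. The test of [2] rejects when $\hat r>\eta+hU$. Its rejection probability is

$$g_\eta=\operatorname{clip}\Big(\frac12+\frac{\hat r-\eta}{h}\Big). \tag{2}$$

With $\hat\alpha_h(\eta)=\hat\alpha(g_\eta)$ and $\hat\beta_h(\eta)=\hat\beta(g_\eta)$, the estimator is defined by

$$\hat T_h\big(\hat\alpha_h(\eta)\big)=\hat\beta_h(\eta).$$

This gives a non-increasing function on all of $[0,1]$. Indeed, as $\eta$ runs through $[-h/2,\infty]$, the test $g_\eta$ decreases continuously from $1$ to $g_\infty:=\mathbf 1\{\hat p=0\}$. So $\hat\alpha_h$ decreases continuously from $1$ to $0$, and two thresholds with the same value of $\hat\alpha_h$ give tests that agree almost everywhere.

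**Lemma 4.1.** *For every test $g$ and every finite $\eta\ge-h/2$,*

$$\hat\beta_h(\eta)\le\hat\beta(g)+\eta^+\big(\hat\alpha(g)-\hat\alpha_h(\eta)\big)+\frac h2 .$$

**Consistency.** We keep only the following part of [2, Assumption 2].

**Assumption A.** There are numbers $a_n\to0$ such that, with probability tending to one, $\sup_x|\hat p(x)-p(x)|\le a_n$ and $\sup_x|\hat q(x)-q(x)|\le a_n$.

**Theorem 4.2.** *Let Assumption A hold and let $h=h_n\to0$. If $q/p$ is finite $Q$-almost surely, then*

$$\sup_{t\in[0,1]}|\hat T_h(t)-T(t)|=o_P(1).$$

*For arbitrary densities $p,q$,*

$$\sup_{t\in[0,1]}|\hat T_h(t)-T(t)|=\big(\hat T_h(0)-T(0)\big)^++o_P(1). \tag{3}$$

Theorem 4.2 of [2] assumes in addition that all four densities are continuous, that the estimates vanish at infinity, that $q/p$ has only finitely many level sets of positive mass, and that $h_n/a_n\to\infty$.

**Remark 1.** Askin et al. divide by $p$ without comment. If this is read as assuming a finite ratio, the first assertion contains their theorem. If an infinite ratio is allowed, their statement has counterexamples (Sec. 6), and (3) shows that it holds precisely when $(\hat T_h(0)-T(0))^+=o_P(1)$. On either reading, no valid case of their theorem is lost.

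### 4.2 Locating the largest violation

Let $T^{(0)}$ be a claimed trade-off curve. Define the *gap* of a test and the largest violation by

$$G(g)=T^{(0)}(\alpha(g))-\beta(g),\qquad v=\max_{t\in[0,1]}\big[T^{(0)}(t)-T(t)\big].$$

The function $G$ is convex because $T^{(0)}$ is. Also $G\le v$, because $\beta(g)\ge T(\alpha(g))$. Following [2], choose

$$\hat\eta^*\in\operatorname*{argmax}_{0\le\eta<\infty}\big[T^{(0)}(\hat\alpha_h(\eta))-\hat\beta_h(\eta)\big]. \tag{4}$$

If the maximum is not attained, any threshold that comes within $o_P(1)$ of the supremum will do.

**Proposition 4.3.** *If Assumption A holds and $h_n\to0$, then $G(g_{\hat\eta^*})=v+o_P(1)$.*

Neither this proposition nor the next section requires $q/p$ to be finite.

## 5 Goal 2: Auditing $f$-DP

### 5.1 The classifier

For a threshold $\eta\ge0$, training pairs $(X,Y)$ are generated by the mixture construction of [2, 13]. The label $Y$ is a fair bit.

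- If $Y=0$, draw $X\sim P$ and keep it with probability $\min\{1,\eta\}$.
- If $Y=1$, draw $X\sim Q$ and keep it with probability $\min\{1,1/\eta\}$, where $1/0=\infty$.

A draw that is not kept is replaced by a dummy $\bot$, represented by any fixed point of $\mathbb R^d$ or of a larger Euclidean space. For $x\ne\bot$ with $q(x)+\eta p(x)>0$, this gives

$$\Pr[Y=1\mid X=x]=\frac{q(x)}{q(x)+\eta p(x)}. \tag{5}$$

Let $\phi$ be the $k$-NN classifier trained on $n_2$ such pairs, with $k=\lfloor\sqrt{n_2}\rfloor$.

Here $\eta$ is a threshold for $q/p$, as in Sec. 4. Algorithm 1 of [2] is printed on the reciprocal scale $p/q$, so our $\phi$ corresponds to the input $1/\eta$ there. With this conversion both stages target the same likelihood ratio test, as the proof in [2] presupposes.

**Assumption B.** The densities $p,q$ are continuous.

**Lemma 5.1.** *Let Assumption B hold. Fix $\eta\ge0$ and $x\ne\bot$ with $q(x)\ne\eta p(x)$. Then $\phi(x)=\mathbf 1\{q(x)>\eta p(x)\}$ with probability tending to one as $n_2\to\infty$.*

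The next lemma says that a test with a nearly maximal gap keeps this property when it is rounded to a classifier. The rounding may be arbitrary wherever the test lies between $1/3$ and $2/3$. We write $\omega_0$ for the modulus of continuity of $T^{(0)}$.

**Lemma 5.2.** *For any test $g$ and any classifier $\phi$, put*

$$\epsilon=P\big(\phi=1,\ g<\tfrac13\big)+Q\big(\phi=0,\ g>\tfrac23\big). \tag{6}$$

*Then $v-G(\phi)\le3\,\big[v-G(g)+\omega_0(\epsilon)+\epsilon\big]$.*

### 5.2 The auditor

Fix $\gamma\in(0,1)$ and put $w=\sqrt{\ln(4/\gamma)/(2n_2)}$. The auditor of [2] runs as follows, with fresh samples at each stage.

1. Compute $\hat\eta^*$ from (4), using samples of size $n_1$.
2. Train $\phi$ at the threshold $\hat\eta^*$ on $n_2$ pairs.
3. Compute the empirical errors $\tilde\alpha,\tilde\beta$ of $\phi$ on $n_2$ draws from each of $P$ and $Q$.
4. Output "Violation" if $\tilde\beta+w<T^{(0)}(\tilde\alpha+w)$, and "No Violation" otherwise.

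In [2], step 4 is phrased through the inverse of $T^{(0)}$. The two forms agree because a trade-off curve is strictly decreasing wherever it is positive.

**Theorem 5.3.**

1. *If $T^{(0)}\le T$, then $\Pr[\text{No Violation}]\ge1-\gamma$ for all $n_1,n_2$.*
2. *Let Assumptions A and B hold, with $h_n\to0$ and $a_n/h_n\to0$. If $T^{(0)}(t)>T(t)$ for some $t$, then*
$$\lim_{n_1\to\infty}\ \liminf_{n_2\to\infty}\ \Pr[\text{Violation}]=1 .$$

The conditions on $h_n$ are those that the auditing proof in [2] inherits from the estimation theorem. That proof also assumes that $T$ is strictly convex. For such $T$, the condition $a_n/h_n\to0$ can be dropped instead (Remark 2 in the Appendix).

## 6 Examples

**An infinite likelihood ratio.** Let $p(x)=(1-|x|)^+$ and $q(x)=p(x-1)$, so that $T(0)=Q(p>0)=1/2$. Take $\hat q=q$ and $\hat p=(1-1/n)p+\varphi/n$, where $\varphi$ is the standard normal density. The stated assumptions of [2, Theorem 4.2] hold with $a_n=1/n$ and $h_n=n^{-1/2}$.

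For each $n$ the ratio $\hat r$ is bounded, so a large enough threshold never rejects. Hence $\hat T_h(0)=1$, and the uniform error is always at least $1/2$. The first term on the right of (3) therefore cannot be omitted.

**The Laplace mechanism.** For Laplace distributions of scale $1$ centered at $0$ and $1$, the curve $T$ is linear on $[0,1/(2e)]$ and on $[1/2,1]$. The detection guarantee of [2] does not apply to this pair. Both densities are continuous, so Theorem 5.3 does.

## 7 Related Work

The estimator, the auditor and the original theorems are due to Askin et al. [2], and we know of no other proofs of these theorems. Part 1 of Theorem 5.3 already has a short proof there, which we follow. The mixture construction originates with Lu et al. [13].

The stability of *optimal* trade-off curves in total variation is known. Awan and Dong [3, Theorem A.8] prove a limit theorem. Bok, Su and Altschuler [4, Lemma A.10] give a version that singles out the condition $T(0)=1$. Closest to our argument is Pierquin et al. [15, Lemma 4.2], whose inequalities are the unperturbed counterparts of (7) and (8) below. These results do not by themselves cover $\hat T_h$, which comes from suboptimal tests. Lemma 4.1 supplies the missing step, and we prove the combined inequalities directly.

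Several other ingredients are classical.

- Lemma 4.1 is the textbook Neyman–Pearson argument [14] with a slack term. Ramp-shaped randomized thresholds, with a loss linear in their width, also appear in fair classification [1].
- The passage from convergence of densities to total variation is Scheffé's [16].
- Lemma 5.1 is the elementary pointwise consistency of $k$-NN, which goes back to Fix and Hodges [8]. It replaces the exponential risk bound from [5] used in [2].
- Lemma 5.2 quantifies the familiar fact that if a proper mixture maximizes a convex function, then so do its components.

Other work studies different procedures. Koskela and Mohammadi [11] estimate privacy profiles from histograms. Kutta et al. [12] give a sequential auditor, which detects a violation once it has a classifier with a positive gap. Shi, Wang and Ma [17] obtain finite-sample tests and confidence bands under a VC condition on the rejection regions. Koskela [10] obtains upper confidence bounds for the whole curve by sample splitting.

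## 8 Conclusion and Future Work

The estimator of [2] is consistent because perturbing the threshold costs at most $h/2$, while estimating the densities moves each error by at most $\delta$. The auditor detects false claims because rounding preserves a nearly maximal gap.

As in [2], the detection guarantee is an iterated limit for a fixed mechanism. Finite-sample guarantees that are uniform over mechanisms require structural assumptions [17]. It would be useful to find natural ones for this auditor.

## A Appendix

### A.1 Proofs for Goal 1 (Estimation)

**Proof of Lemma 4.1.** By (2), $g_\eta=1$ where $\hat r>\eta^++h/2$. Likewise $g_\eta=0$ where $\hat r<\eta^+-h/2$, a set that is empty if $\eta<0$. Everywhere else, $|\hat q-\eta^+\hat p|\le h\hat p/2$. In all three cases,

$$(g-g_\eta)(\hat q-\eta^+\hat p)\le\frac h2\,\hat p .$$

Integrating gives the lemma. $\square$

**Proof of Theorem 4.2.** With probability tending to one, $(p-\hat p)^+\le\min\{p,a_n\}$, and $\int\min\{p,a_n\}\to0$ by dominated convergence. The same holds for $q$. Hence $\delta=o_P(1)$.

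Fix $t=\hat\alpha_h(\eta)\in[0,1]$. By (1) we have $\alpha(g_\eta)\le t+\delta$, and therefore

$$\hat T_h(t)\ge\beta(g_\eta)-\delta\ge T(t+\delta)-\delta. \tag{7}$$

If $t>\delta$, then $\eta$ is finite, and every test with $\alpha(g)\le t-\delta$ has $\hat\alpha(g)\le t$. For such a test, Lemma 4.1 and (1) give $\hat T_h(t)\le\beta(g)+\delta+h/2$. Taking the infimum over $g$ yields

$$\hat T_h(t)\le T(t-\delta)+\delta+\frac h2 . \tag{8}$$

If $t\le\delta$, then $\hat T_h(t)\le\hat T_h(0)\le T(0)+\kappa$, where $\kappa=(\hat T_h(0)-T(0))^+$.

In each of these three bounds, $T$ is evaluated within distance $\delta$ of $t$. Writing $\omega$ for the modulus of continuity of $T$, we obtain

$$\kappa\ \le\ \sup_{t\in[0,1]}|\hat T_h(t)-T(t)|\ \le\ \kappa+\omega(\delta)+\delta+\frac h2 ,$$

where the left inequality comes from $t=0$. This proves (3). If $q/p$ is finite $Q$-almost surely, then $T(0)=1$ and so $\kappa=0$. $\square$

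The estimation theorem is now proved. The rest of the Appendix is needed only for the auditor.

**Proof of Proposition 4.3.** Let $t^*$ attain the maximum that defines $v$, and put $t=t^*+\delta+h$.

If $\hat\alpha_h(0)\ge t$, choose a finite $\eta\ge0$ with $\hat\alpha_h(\eta)=t$. Then (8) gives $\hat\beta_h(\eta)\le T(t^*)+\delta+h/2$. Otherwise choose $\eta=0$. Then $\hat\alpha_h(0)<t$, and Lemma 4.1 with $g\equiv1$ gives $\hat\beta_h(0)\le h/2$.

In both cases the criterion in (4), evaluated at $\eta$, is at least

$$T^{(0)}(t)-T(t^*)-\delta-\frac h2=v+o_P(1).$$

So it is also at least $v+o_P(1)$ at $\hat\eta^*$. By (1), its value there differs from $G(g_{\hat\eta^*})$ by at most $\omega_0(\delta)+\delta=o_P(1)$. Since $G\le v$, the claim follows. $\square$

### A.2 Proofs for Goal 2 (Auditing)

**Proof of Lemma 5.1.** Suppose $q(x)>\eta p(x)$; the other case is symmetric. By continuity there are $c>0$ and a ball centered at $x$, not containing $\bot$, on which $q+\eta p>0$ and (5) is at least $1/2+c$.

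The ball has positive probability under the training distribution, and $k/n_2\to0$. By the law of large numbers, it contains the $k$ nearest neighbors of $x$ with probability tending to one. Given the positions of all training points, the labels are independent. So, on this event, Hoeffding's inequality bounds the conditional probability of $\phi(x)=0$ by $e^{-2kc^2}\to0$. $\square$

**Proof of Lemma 5.2.** Define the tests

$$\psi=\operatorname{clip}\Big(\frac{3g-\phi}{2}\Big),\qquad \bar g=\frac13\phi+\frac23\psi .$$

Then $\bar g=g$ except where clipping occurs. This happens on $\{\phi=1,\ g<1/3\}$, where $\bar g>g$, and on $\{\phi=0,\ g>2/3\}$, where $\bar g<g$. Hence $\alpha(\bar g)\le\alpha(g)+\epsilon$ and $\beta(\bar g)\le\beta(g)+\epsilon$.

Since $T^{(0)}$ is non-increasing, $G$ is convex and $G(\psi)\le v$, we get

$$G(g)-\omega_0(\epsilon)-\epsilon\ \le\ G(\bar g)\ \le\ \frac13G(\phi)+\frac23v .$$

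Rearranging proves the lemma. $\square$

**Proof of Theorem 5.3.** *Part 1.* Condition on $\phi$. By Hoeffding's inequality, with probability at least $1-\gamma$ we have both $\alpha(\phi)\le\tilde\alpha+w$ and $\beta(\phi)\le\tilde\beta+w$. On this event,

$$T^{(0)}(\tilde\alpha+w)\le T^{(0)}(\alpha(\phi))\le T(\alpha(\phi))\le\beta(\phi)\le\tilde\beta+w ,$$

so the output is "No Violation".

*Part 2.* Here $v>0$. Put $g=g_{\hat\eta^*}$ and define $\epsilon$ by (6). We first show that $\epsilon$ is small. Write $r=q/p$ on $\{p>0\}$ and let

$$B=\{x:\ p(x)>0,\ |\hat r(x)-r(x)|>h/6\}.$$

Fix $x$ with $p(x)>0$. On the event in Assumption A, once $a_{n_1}\le p(x)/2$, we have

$$|\hat r(x)-r(x)|\le\frac{2a_{n_1}(1+r(x))}{p(x)}=o(h).$$

Thus $\Pr[x\in B]\to0$. Fubini's theorem and dominated convergence give $\mathbb E[P(B)+Q(B)]\to0$ as $n_1\to\infty$.

By (2), $g<1/3$ means $\hat r<\hat\eta^*-h/6$, and $g>2/3$ means $\hat r>\hat\eta^*+h/6$. So for $x\notin B$,

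$$\begin{aligned}p(x)>0,\ g(x)<\tfrac13\ &\Longrightarrow\ q(x)<\hat\eta^*p(x),\\ q(x)>0,\ g(x)>\tfrac23\ &\Longrightarrow\ q(x)>\hat\eta^*p(x).\end{aligned} \tag{9}$$

The second implication is trivial when $p(x)=0$.

Condition on the first-stage sample, which fixes $\hat\eta^*$, $g$ and $B$. By (9), Lemma 5.1 and dominated convergence, the contribution to (6) from outside $B$ has expectation tending to $0$ as $n_2\to\infty$. Averaging over the first stage gives

$$\limsup_{n_2\to\infty}\mathbb E[\epsilon]\le\mathbb E[P(B)+Q(B)]\longrightarrow0\qquad(n_1\to\infty).$$

Now let $n_2\to\infty$ and then $n_1\to\infty$. In this iterated limit, $\epsilon\to0$ in probability. Proposition 4.3 and Lemma 5.2 then give $G(\phi)\to v$ in probability. By Hoeffding's inequality, $\tilde\alpha-\alpha(\phi)$ and $\tilde\beta-\beta(\phi)$ tend to $0$ in probability, and $w\to0$. Since $T^{(0)}$ is uniformly continuous,

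$$T^{(0)}(\tilde\alpha+w)-(\tilde\beta+w)\longrightarrow v>0$$

in probability. The output is therefore "Violation" with probability tending to one. $\square$

**Remark 2.** If $T$ is strictly convex, part 2 holds without the condition $a_n/h_n\to0$. Replace $B$ by $B'=\{p>0,\ |r-\hat\eta^*|\le|\hat r-r|\}$, outside which (9) still holds. Let $\mu$ be the restriction of $P+Q$ to $\{p>0\}$. For every $s>0$,

$$\mu(B')\le\sup_\eta\mu(|r-\eta|\le s)+\mu(|\hat r-r|>s).$$

For fixed $s$, the second term has expectation tending to $0$, as above. The first term tends to $0$ with $s$ because $r$ has no atoms under $\mu$: randomizing the Neyman–Pearson test on an atom would trace out a linear piece of $T$. Hence $\mathbb E[\mu(B')]\to0$, and the rest of the proof is unchanged.
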